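# Tight autocovariance bounds for the M/M/$s$ queue with a positively dependent arrival-rate process

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a stable M/M/$s$ queue whose arrival rate is a stationary stochastic process. We are given its mean, an upper bound on its values, and a bound $R$ on its autocovariance function, where $R$ is nonincreasing and log-convex with finite slope at zero. We impose a positive dependence condition, which holds for one-dimensional diffusions, birth–death processes and several non-Markovian models. We prove that the waiting time is then largest, in the increasing convex order, for an explicit two-level rate process with autocovariance exactly $R$. This process does not depend on the number of servers, and it is also the worst case for a single server with general service times of finite variance. When $R$ tends to zero, the peak rate may exceed capacity. If it does, the worst-case $k$th moment of the wait, $k\ge1$, is finite exactly when $\int_0^\infty t^{k-1}R(t)\,dt<\infty$, whereas without the dependence condition even the mean wait can be infinite.

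**Keywords:** second-order bounds, M/M/$s$ queue, Cox process, autocovariance, increasing convex order

## 1 Introduction

Arrival counts in service systems often vary more than a Poisson model allows, and a standard remedy is to make the arrival rate random. Van Eekelen, Hanasusanto, Hasenbein and van Leeuwaarden [23] found the largest expected wait in an M/M/$s$ queue whose rate is a random variable with known mean, variance and range. The worst case is a two-point distribution with one point at the peak rate.

In that model the rate is drawn once and kept forever. The peak must therefore lie below capacity, and a surge of one minute counts as heavily as a permanent one. For a rate that moves, the second-order information is the whole autocovariance function. We ask how long customers can be made to wait when this function is given. This is a moment problem over laws of stochastic processes. It has one constraint for each time lag, and its objective depends on the entire history of the rate.

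We solve this problem for log-convex covariance bounds with finite slope at zero, within the class of rates that satisfy the dependence condition (D) of Section 2.1. The worst rate alternates between the two points of [23]. Its low periods are exponential, and the law of its high periods solves a renewal equation determined by the covariance. In a stable system it maximizes the expectation of every increasing convex function of the wait, for any number of servers (Theorem 1). No Markov property is assumed, and the covariance may decay as slowly as a power law. The upper bound of [23] is the case of a constant covariance and a linear cost.

We deduce a sharp explicit bound on the mean wait (Corollary 1) and, when the peak exceeds capacity, an exact condition for finite moments (Corollary 2). The same rate process is worst for a single server with general service times of finite variance (Theorem 2). Some condition such as (D) is unavoidable: when the peak exceeds capacity, a rate with the same mean and covariance can make the mean wait infinite (Proposition 3).

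Section 1.1 reviews earlier work. Section 2 develops the bounds, Section 3 applies them to pricing, and Section 4 lists open questions. The appendices contain a third-difference estimate and the counterexample.

### 1.1 Related literature

Four lines of work meet here.

*Second-order bounds.* Two-point solutions of mean–variance problems are classical for objectives with a convex derivative; see Birge and Dulá [2]. Randhawa [17] proved this property for the mean M/M/$s$ queue length, and [23] proved it for the mean wait. Both proofs differentiate the Erlang-C formula, which is unavailable when the rate moves. Nor can a two-point answer be taken for granted when randomness enters repeatedly: van Leeuwaarden [24] recently disproved the two-point conjecture for the GI/GI/1 queue.

*Queues with fluctuating arrival rate.* For one server, Rolski [18, 19] bounded the mean wait from below by averaging the rate and from above by freezing it. Ross [20] conjectured that faster fluctuation always helps. Bäuerle and Rolski [1] proved this for Markov rates that are monotone in both directions of time, and Shmalo [21] gave counterexamples in general. For a specified Markov environment and one server, Falin and Falin [4] and Grosof, Hong and Harchol-Balter [5] analyze mean congestion through a Poisson equation. We also use a Poisson equation, but only that of the extremal system.

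*Covariance information.* Heffes [7] approximated bursty traffic by a two-state rate fitted to moments and a correlation time. Hajek and He [6] showed that inputs with equal mean and autocorrelation can produce very different queues. Closest in spirit is the work of Toyoizumi, Shanthikumar and Wolff [22]. They propose extremal inputs for a single server in the increasing convex order, one of them among bounded processes with a common mean and covariance structure. Our information concerns the intensity of a Cox process, and we allow any number of servers. We know of no earlier tight bound in this setting.

*Positive dependence and regeneration.* Condition (D) is a relative of Liggett's downward conditional association [12]. Lemma 3 plays the role that Newman's covariance inequality [15] plays for associated variables. The two-level process is one of Kingman's regenerative phenomena [10], and the monotonicity needed to construct it is due to Brown [3].

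## 2 Tight bounds for the waiting time with autocovariance information

Section 2.1 defines the ambiguity set and the candidate worst case. Section 2.2 bounds the state seen by arriving customers, and Section 2.3 turns this into the main theorem. Sections 2.4 and 2.5 treat explicit bounds and general service times.

### 2.1 The model

Given a stationary process $\Lambda=(\Lambda_t)_{t\in\mathbb R}$, customers arrive according to a Poisson process with rate $\Lambda_t$. They are served in order of arrival by $s$ exponential servers, and time is scaled so that each server has rate one. We write $\mu_n=\min(n,s)$. All rate processes are measurable and continuous in probability.

The data are a mean $m>0$, a peak $b>m$ and a function $R:[0,\infty)\to(0,\infty)$. **Throughout, $R$ is nonincreasing and log-convex, has a finite right derivative at zero, and satisfies $\sigma^2:=R(0)\le m(b-m)$.** Examples are $\sigma^2e^{-\gamma t}$, $\sigma^2(1+t)^{-\gamma}$ and the constant $\sigma^2$. The autocovariance of a function of a reversible Markov process is a mixture of exponentials, and hence log-convex.

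Let $\mathcal P(m,R,b)$ be the set of stationary processes with values in $[0,b]$ that satisfy
$$
\mathbb E\Lambda_0=m,\qquad \operatorname{Cov}(\Lambda_0,\Lambda_t)\le R(t)\quad(t\ge0),
$$
together with the following condition.

> **(D)** Under the probability measure $d\tilde{\mathbb P}=\frac{b-\Lambda_0}{b-m}\,d\mathbb P$, the variables $\Lambda_t$ and $G(\Lambda_{t_1},\dots,\Lambda_{t_k})$ have nonnegative covariance whenever $t_1,\dots,t_k\le0<t$ and $G$ is bounded, measurable and nondecreasing.

In words, a busier past does not predict a quieter future, when outcomes are weighted by the present distance to the peak.

**Lemma 1 (Examples).** *Condition (D) holds in each of the following cases, where $h$ is nondecreasing with values in $[0,b]$.*

(i) *$\Lambda_t=h(Z_t)$, where $Z$ is a real stationary Markov process and both $Z$ and its time reversal are stochastically monotone. This includes one-dimensional diffusions, birth–death processes, rates resampled at Poisson epochs, and rates that are constant in time.*

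(ii) *$\Lambda_t=h(Z_t)$, where the finite-dimensional densities of $Z$ are multivariate totally positive of order two (MTP$_2$).*

(iii) *$\Lambda_t=b-c\exp(-\sum_i k(t-t_i,y_i))$, where $0<c\le b$, $k\ge0$, and $(t_i,y_i)$ is a stationary marked Poisson process.*

*Proof.* In (i), $\Lambda_t$ and $G$ are independent given $Z_0$, and their conditional means are nondecreasing in $Z_0$. Passing to $\tilde{\mathbb P}$ changes only the law of $Z_0$, so Chebyshev's association inequality applies.

In (ii), multiplication by a function of one coordinate preserves MTP$_2$. Nondecreasing functions of an MTP$_2$ vector are nonnegatively correlated [9].

In (iii), the points are still Poisson under $\tilde{\mathbb P}$, with intensity multiplied by $e^{-k(-t,y)}$. Increasing functionals of a Poisson process are nonnegatively correlated [11]. ∎

Except in Sections 2.5 and 3, we assume
$$
m<s,\qquad\text{and either } R(\infty)=0 \text{ or } b<s. \tag{1}
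$$
If $R(\infty)=0$, the variance of the time average of $\Lambda$ tends to zero. So in both cases the long-run rate is almost surely below $s$. The number of customers present at time $0$, in a system started empty at time $-T$, then increases to a finite limit $Q$ as $T\to\infty$ [13]. Balancing up- and downcrossings gives
$$
\mathbb E[\Lambda_0;Q=n]=\mu_{n+1}\mathbb P(Q=n+1). \tag{2}
$$
A typical customer finds $n$ others with probability $\mathbb E[\Lambda_0;Q=n]/m$. Let $W$ be this customer's wait before service, and let $V$ be the virtual wait at a fixed time. These correspond to the RASTA and PASTA conventions in [23].

We write $X\le_{\rm icx}Y$ if $\mathbb E\phi(X)\le\mathbb E\phi(Y)$ for all nondecreasing convex $\phi$, allowing the value $+\infty$. It suffices to test the functions $(x-y)^+$; see [14].

To describe the worst case, put
$$
d=\frac{\sigma^2}{b-m},\qquad \lambda_1=m-d,\qquad p=\frac{\sigma^2}{(b-m)^2+\sigma^2},\qquad B=b-\lambda_1 .
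$$
Then $d=pB$ and $\sigma^2=p(1-p)B^2$. With $R'$ the right derivative, define
$$
\kappa(t)=-\frac{pR'(t)}{\sigma^2},\qquad a=\sum_{j\ge1}\kappa^{*j},\qquad \alpha=\kappa(0),\qquad p'=\int_0^\infty\kappa(t)\,dt\le p .
$$
Thus $a=\kappa+a*\kappa$ and $\int_0^\infty a=p'/(1-p')$.

Let $\Lambda^*$ be the stationary alternating renewal process that stays at $\lambda_1$ for exponential periods with rate $\alpha$, and at $b$ for periods distributed as $\tau$, where
$$
\mathbb P(\tau>t)=a(t)/\alpha .
$$
If $\alpha=0$, the process stays at $\lambda_1$, and terms involving $\tau$ are omitted below. If $R(\infty)>0$, we replace the whole path by the constant $b$ with probability $(p-p')/(1-p')$.

**Lemma 2 (Extremal two-level process).** *The process $\Lambda^*$ is well defined and belongs to $\mathcal P(m,R,b)$. Its autocovariance equals $R$, and the covariances in (D) are zero.*

*Proof.* The function $r=1-p+pR/\sigma^2$ is a sum of log-convex functions, hence log-convex. It is therefore a survival function, possibly defective, with nonincreasing hazard rate $\kappa/r\le\alpha$.

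Consider the age process of the associated renewal process. Two copies can be coupled so that the younger renews whenever the older does, and then they stay ordered. Started from zero, the age is therefore stochastically increasing in time. The expected hazard rate at time $t$ is $\kappa(t)+a*\kappa(t)=a(t)$, so $a$ is nonincreasing. It is also right-continuous and integrable, with $a(0)=\alpha$. Hence $\tau$ is well defined.

Let $\tilde r(t)$ be the probability that $\Lambda_t^*=\lambda_1$ given $\Lambda_0^*=\lambda_1$. Conditioning on the last exit from $\lambda_1$ gives $\tilde r+a*\tilde r=1$. The function $r=1-1*\kappa$ solves the same Volterra equation, so $\tilde r=r$.

The alternating process is low with probability $1/(1+\alpha\mathbb E\tau)=1-p'$. Hence $\mathbb P(\Lambda_0^*=\lambda_1)=1-p$. The mean is then $m$, and the covariance is $B^2(1-p)(r(t)-1+p)=R(t)$. Finally, $\tilde{\mathbb P}$ is the law conditioned on $\Lambda_0^*=\lambda_1$, under which past and future are independent. ∎

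For $R(t)=\sigma^2e^{-\gamma t}$, the process $\Lambda^*$ is the two-state Markov chain with rates $p\gamma$ and $(1-p)\gamma$. For constant $R$ it is the two-point random variable of [23]. In general it is not Markov. Starred quantities below refer to the queue driven by $\Lambda^*$.

### 2.2 Bounding the state seen by arriving customers

This subsection covers two models at once. The state $X$ is either the number of customers in the $s$-server queue, or the workload of a single server with i.i.d. service times $S$ of finite variance. Accordingly, $\Delta h(x)$ denotes $h(x+1)-h(x)$ or $\mathbb Eh(x+S)-h(x)$.

Both models can be constructed so that the state is nondecreasing in the initial state and in the set of arrivals. For the first, use $s$ independent unit-rate Poisson clocks, where clock $j$ removes a customer if at least $j$ are present.

Let $P_t$ be the transition operator when the arrival rate is held at the peak $b$. Let $\mathcal C$ be the set of nonnegative, nondecreasing, convex Lipschitz functions. Then $P_t$ maps $\mathcal C$ into itself without increasing Lipschitz constants. For the workload, this holds because the state at time $t$ is a convex 1-Lipschitz function of the initial state. For the $s$-server queue it follows from (9) below.

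Let $L(t)=P_t\mathrm{id}(0)$ be the mean state after $t$ time units at the peak rate, starting empty. Then $P_t\mathrm{id}\le\mathrm{id}+L(t)$. Let $\xi\in(0,\infty]$ satisfy $\mathbb P(\xi>t)=R(t)/\sigma^2$, and consider the condition
$$
\mathbb E L(\xi)<\infty. \tag{3}
$$
Under (3), the operator $Kg=\mathbb E[P_\xi g]$ also maps $\mathcal C$ into itself without increasing Lipschitz constants. The value $\xi=\infty$ occurs only when the peak-rate queue is stable, and $P_\infty g$ is then the steady-state mean of $g$.

**Lemma 3.** *Let $g\in\mathcal C$.*

(i) *Suppose that (3) holds, $\Lambda\in\mathcal P(m,R,b)$ and $X_0=0$. Then for every $T\ge0$,*
$$
\mathbb E[\Lambda_Tg(X_T)]\le\lambda_1\mathbb Eg(X_T)+d\,\mathbb EKg(X_T). \tag{4}
$$

(ii) *Suppose that the steady state $X^*$ has finite mean. Then (3) holds, (4) is an equality for the pair $(\Lambda_0^*,X^*)$, and*
$$
\int_0^\infty R(v)\,\Delta P_vg(0)\,dv\le\operatorname{Cov}(\Lambda_0^*,g(X^*))\le\operatorname{Lip}(g)\int_0^\infty R(v)\,dv .
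$$

*Proof.* For a deterministic rate path $\lambda\le b$ and initial state $x$,
$$
P_Tg(x)-\mathbb E_x^\lambda g(X_T)=\int_0^T(b-\lambda_{T-v})\,\mathbb E_x^\lambda[\Delta P_vg(X_{T-v})]\,dv. \tag{5}
$$
To see this, add an independent Poisson stream with rate $b-\lambda$, inserting its points one at a time from the last to the first. When a point is inserted at time $T-v$, earlier arrivals have rate $\lambda$ and later arrivals have rate $b$. Summing the increments with Mecke's formula [11] gives (5).

Define
$$
\Phi(u,v)=\mathbb E[(b-\Lambda_u)\,\Delta P_vg(X_u)]\ge0 .
$$
The function $\Delta P_vg$ is bounded and nondecreasing. By stationarity, increasing $u$ amounts to starting the empty system earlier. Hence $\Phi$ is nondecreasing in $u$.

The variable $G=\mathbb E[\Delta P_vg(X_u)\mid\Lambda]$ is a bounded nondecreasing functional of the rate on $[0,u]$. Coupling the arrivals shows that it is Lipschitz for the $L^1[0,u]$ norm. Approximating the path by step functions, we may therefore apply (D) to $G$, with the time origin moved to $u$. This gives
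$$
\mathbb E[(m-\Lambda_{u+v})(b-\Lambda_u)G]\le\frac{\operatorname{Cov}(\Lambda_u,\Lambda_{u+v})}{b-m}\,\Phi(u,v)\le\frac{R(v)}{b-m}\,\Phi(u,v).
$$
Now apply (5) conditionally on $\Lambda$, multiply by $m-\Lambda_T$ and take expectations:
$$
\operatorname{Cov}(\Lambda_T,g(X_T))\le\frac1{b-m}\int_0^TR(v)\,\Phi(T-v,v)\,dv. \tag{6}
$$
By monotonicity of $\Phi$, the right side is at most $d\,\mathbb E\int_0^\xi\Phi(T,v)\,dv$.

Next apply (5) on the interval $[T,T+t]$:
$$
\int_0^t\Phi(T+t-v,v)\,dv=\mathbb EP_tg(X_T)-\mathbb Eg(X_{T+t}). \tag{7}
$$
The left side is at least $\int_0^t\Phi(T,v)\,dv$, and $\mathbb Eg(X_{T+t})\ge\mathbb Eg(X_T)$. Averaging over $t=\xi$ therefore yields
$$
\operatorname{Cov}(\Lambda_T,g(X_T))\le d\,\big(\mathbb EKg(X_T)-\mathbb Eg(X_T)\big),
$$
which is (4).

For $\Lambda^*$, Lemma 2 makes (6) an equality. Monotone convergence gives
$$
\operatorname{Cov}(\Lambda_0^*,g(X^*))=\frac1{b-m}\int_0^\infty R(v)\,\Phi(\infty,v)\,dv .
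$$
The two bounds in (ii) follow from $\Delta P_vg(0)\le\Phi(\infty,v)/(b-m)\le\operatorname{Lip}(g)$. Taking $\lambda=0$ in (5) shows that $L(t)=b\int_0^t\Delta P_v\mathrm{id}(0)\,dv$, so the lower bound for $g=\mathrm{id}$ implies (3). Letting $T\to\infty$ in (7) and averaging over $t=\xi$ gives equality in (4). ∎

Thus an arriving customer sees, at worst, the state at a fixed time followed with probability $d/m$ by a burst at the peak rate of duration $\xi$.

### 2.3 Bounding the waiting time in the multi-server queue

As in [23], optimality is certified by a dual function. Here that function lives on the state space of the queue, and the difficulty is to prove that it is convex.

Let $A_\lambda h(n)=\lambda\Delta h(n)-\mu_n\Delta h(n-1)$ be the M/M/$s$ generator, and put $A=A_b$. Write $e(n)=\mathbf 1\{n<s\}$, and let $\delta_j$ be the indicator of $\{j\}$. Taking differences gives
$$
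\begin{aligned}
\Delta A_\lambda h&=(A_\lambda-e)\Delta h,\\
\Delta^2A_\lambda h&=\big(A_\lambda-e-e(\cdot+1)\big)\Delta^2h+\Delta h(s-1)\,\delta_{s-1}.
\end{aligned} \tag{8}
$$
These operators are bounded in every polynomially weighted supremum norm. For a bounded function $c\ge0$, the kernel $\exp(t(A-c))$ is nonnegative and dominated by $P_t$. With $P'_t=\exp(t(A-e))$, variation of constants then gives, for $h$ of polynomial growth,
$$
\Delta P_th=P_t'\Delta h,\qquad\text{and}\qquad \Delta^2P_th\ge-P_t(\Delta^2h)^-\quad\text{if }\Delta h\ge0. \tag{9}
$$

The sign of third differences is not preserved by $P_t$. A lower bound does survive below the number of servers, even when $b>s$. The proof is in Appendix A.

**Lemma 4 (Third differences).** *Let $s\ge3$ and $f(n)=(n-y)^+$ for an integer $y\ge s-1$. Let $H$ be nondecreasing, convex and of polynomial growth, with $\Delta^3H\ge-M$ for some $M\ge0$. Then*
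$$
h_t=P_tH+\int_0^tP_vf\,dv
$$
*satisfies $\Delta^3h_t(n)\ge-M$ for all $t\ge0$ and $0\le n\le s-3$.*

**Proposition 1 (Convex dual function).** *Assume (1) and (3), and let $f(n)=(n-y)^+$ for an integer $y\ge s-1$. There are $g\in\mathcal C$ and a constant $\eta$ such that*
$$
\lambda_1g(n)+d\,Kg(n)-\mu_ng(n-1)+f(n)=\eta\qquad(n\ge0). \tag{10}
$$
*The same holds with $(\lambda_1,d)$ replaced by $(m,0)$.*

*Proof.* For the last sentence, read what follows with $\lambda_1=m$ and $\kappa=a=0$.

Let $\mathcal L$ be the space of functions of at most linear growth, and define
$$
\mathcal K=\int_0^\infty\kappa(t)P_t\,dt,\qquad\mathcal A=\int_0^\infty a(t)P_t\,dt .
$$
By (3), $\mathcal K\,\mathrm{id}\le p'\,\mathrm{id}+C$ for some $C$, while $\mathcal K1=p'<1$. Hence $\mathcal A=\sum_{j\ge1}\mathcal K^j$ converges on $\mathcal L$, and $(I-\mathcal K)(I+\mathcal A)=I$. Also, $dKg$ and $B\mathcal Kg$ differ by a constant.

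*Step 1: construction of $g$.* We observe the extremal queue during its low periods only. Put
$$
\mathcal G=A_{\lambda_1}-e+\alpha(\mathbb EP'_\tau-I),\qquad\psi=\Delta(I+\mathcal A)f,\qquad g=\int_0^\infty\exp(t\mathcal G)\psi\,dt .
$$
The operator $\mathcal G$ is bounded on $\mathcal L$ and generates a Markov chain with killing. By (9), $\psi$ is bounded, nonnegative and nondecreasing. By (8) and (9), $I+\mathcal G/\theta$ preserves nonnegative nondecreasing functions when $\theta$ is large. Hence $g$ is nonnegative and nondecreasing.

To bound its growth, note that
$$
\mathcal G\,\mathrm{id}(n)\le\lambda_1-\mu_n+\int_0^\infty a(t)\big(b-P_t\mu(n)\big)\,dt .
$$
As $n\to\infty$, the right side tends to $(\lambda_1+Bp'-s)/(1-p')$. This is negative because $\lambda_1+Bp'\le m<s$. So $\mathcal G\,\mathrm{id}\le-\varepsilon+C\mathbf 1_{[0,N]}$ for suitable $\varepsilon>0$, $C$ and $N$.

From any state the chain can step down to $0$ and be killed. Every state is therefore transient, and the expected total time in $[0,N]$ is bounded uniformly in the starting state. Dynkin's formula now shows that the expected lifetime from $n$ is $O(n+1)$. Thus $g\in\mathcal L$, and conditioning on the first jump gives $\mathcal Gg+\psi=0$.

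Let $H(n)=\sum_{j<n}g(j)$, which is nondecreasing and convex. We have $AH\in\mathcal L$ and $\mathcal AAH=\alpha\mathbb E[P_\tau H-H]$. By (8) and (9), the function $\mathcal Gg+\psi$ is the first difference of $A_{\lambda_1}H+f+\mathcal A(AH+f)$. Therefore
$$
A_{\lambda_1}H+f+\mathcal A(AH+f)=\text{constant}. \tag{11}
$$
Since $A_{\lambda_1}H=AH-Bg$, this reads $(I+\mathcal A)(AH+f)=Bg+\text{constant}$. Applying $I-\mathcal K$ gives
$$
A_{\lambda_1}H+B\mathcal Kg+f=\text{constant}, \tag{12}
$$
which is (10).

It remains to prove that $\ell=\Delta^2g$ is nonnegative, since a nondecreasing convex function of linear growth is Lipschitz. We use (12) for large states and (11) for small ones.

*Step 2: large states.* The second difference of $n\mapsto\mu_ng(n-1)$ equals $s\ell(n-1)$ for $n\ge s$. At $n=s-1\ge1$ it equals $s\ell(s-2)-g(s-2)$. Take second differences in (12), and use $g\ge0$, the convexity of $f$, and (9). For $j\ge(s-2)^+$ this gives
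$$
\ell^-(j)\le\Pi\ell^-(j),\qquad\text{where }\ \Pi h(j)=\frac{\lambda_1h(j+1)+B\mathcal Kh(j+1)}{s}.
$$
The kernel $\Pi$ is nonnegative, has row sums $\rho'=(\lambda_1+Bp')/s<1$, and satisfies $\Pi\,\mathrm{id}\le\rho'\,\mathrm{id}+C$. Hence $\Pi^ih\to0$ pointwise for every $h\in\mathcal L$.

Let $M=\max_{0\le j\le s-3}\ell^-(j)$, with $M=0$ if $s\le2$. The function $h=(\ell^--M)^+$ lies in $\mathcal L$ and satisfies $h\le\Pi h$ everywhere, so $h=0$. Thus $\ell\ge-M$ on the whole state space.

*Step 3: small states.* Suppose that $M>0$, and choose $n\le s-3$ with $\ell(n)=-M$. In the notation of Lemma 4, $\mathcal A(AH+f)=\alpha\mathbb E[h_\tau-H]$. Since $\mu_j=j$ for $j\le n+3$, the third difference of (11) at $n$ is
$$
0=A_{\lambda_1}\ell(n)-3\ell(n)+\Delta^3f(n)+\alpha\mathbb E[\Delta^3h_\tau(n)-\ell(n)] .
$$
The first term is nonnegative because $n$ minimizes $\ell$. The second equals $3M$. The third is nonnegative because $\Delta^3f=\delta_{y-2}-\delta_{y-1}$ and $n<y-1$. The fourth is nonnegative by Lemma 4, as $\Delta^3H=\ell\ge-M$. This contradiction shows that $M=0$. ∎

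We can now prove the main result.

**Theorem 1 (Tight bound for a fluctuating arrival rate).** *Assume (1). For every $\Lambda\in\mathcal P(m,R,b)$,*
$$
W\le_{\rm icx}W^*,\qquad V\le_{\rm icx}V^*,\qquad (Q-s+1)^+\le_{\rm icx}(Q^*-s+1)^+ .
$$
*The bounds are attained by $\Lambda^*\in\mathcal P(m,R,b)$, whose autocovariance is exactly $R$. They have finite means if and only if (3) holds.*

*Proof.* If (3) fails, then $\mathbb EQ^*=\infty$ by Lemma 3(ii), and the third inequality is trivial. So assume (3), and take $f,g,\eta$ and $H$ as in Proposition 1 and its proof.

Start the queue empty at time $0$. The function $T\mapsto\mathbb EH(Q_T)$ is nondecreasing and absolutely continuous. Computing its derivative and using (4) and (10), we get for almost every $T$
$$
0\le\mathbb E\big[\Lambda_Tg(Q_T)-\mu_{Q_T}g(Q_T-1)\big]\le\eta-\mathbb Ef(Q_T).
$$
Letting $T\to\infty$ gives $\mathbb Ef(Q)\le\eta$. In particular, $\mathbb EQ^*<\infty$.

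For the extremal queue in steady state, the first inequality is an equality by (2), and the second is an equality by Lemma 3(ii). Hence $\eta=\mathbb Ef(Q^*)$. As $y\ge s-1$ was arbitrary, the third inequality of the theorem follows.

Finally, let $\phi$ be nondecreasing and convex with $\phi(0)=0$. Let $\hat\phi(j)$ be the mean of $\phi$ at a sum of $j$ independent exponential variables with rate $s$. Then $\hat\phi$ is nondecreasing and convex. Conditioning on the number present and using (2),
$$
\mathbb E\phi(V)=\mathbb E\hat\phi\big((Q-s+1)^+\big),\qquad\mathbb E\phi(W)=\frac sm\,\mathbb E\hat\phi\big((Q-s)^+\big).
$$
The remaining assertions follow. ∎

Take $R$ constant and $b<s$. By Lemma 1(i), the set $\mathcal P(m,R,b)$ contains every static random rate in $[0,b]$ with mean $m$ and variance $\sigma^2$. The inequality $\mathbb EV\le\mathbb EV^*$ is then the main upper bound of [23], obtained without the Erlang-C formula.

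### 2.4 Explicit bounds and finite moments

Let $W_q(s,m)$ be the mean wait before service in the ordinary M/M/$s$ queue with arrival rate $m$.

**Corollary 1 (Sharp correction to the Erlang-C wait).** *Suppose that $m<s$ and $R$ is integrable. For every $\Lambda\in\mathcal P(m,R,b)$,*
$$
\mathbb EW\le W_q(s,m)+\frac1{m(s-m)}\int_0^\infty R(t)\,dt .
$$
*For fixed $s$, $m$ and $R$, the right side is the limit of $\mathbb EW^*$ as $b\to\infty$.*

*Proof.* Apply Proposition 1 with $(m,0)$ and $y=s$, obtaining $g_0$ and $\eta_0$. These do not depend on $b$. Averaging (10) over the M/M/$s$ steady state gives $\eta_0=mW_q(s,m)$. Taking differences in (10) for large $n$ shows that $\Delta g_0$ increases to $1/(s-m)$.

Condition (3) holds because $L(t)\le bt$. Averaging (10) over $Q^*$ and using (2) gives
$$
m\,\mathbb EW^*=\eta_0+\operatorname{Cov}(\Lambda_0^*,g_0(Q^*)).
$$
The inequality follows from Theorem 1 and the upper bound in Lemma 3(ii).

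As $b\to\infty$, the peak-rate queue tends to infinity in probability at every positive time. The killing in $P'_v$ therefore becomes negligible, and $\Delta P_vg_0(0)=P'_v\Delta g_0(0)\to1/(s-m)$ for each $v>0$. The lower bound in Lemma 3(ii) gives the limit. ∎

For example, take $s=2$, $m=1.6$, $\sigma=0.1$ and $b=1.99$. The static bound on the mean time in the system is $8.65$ [23, Table 1], even before rate bias is taken into account. If instead $R(t)=\sigma^2e^{-t/10}$, Corollary 1 gives at most $2.94$. The value for Poisson arrivals is $2.78$.

Within our class, the covariance also controls all higher moments of the wait.

**Corollary 2 (Moments under temporary overload).** *Suppose that $m<s<b$ and $R(\infty)=0$, and let $k\ge1$. The maximum of $\mathbb EW^k$ over $\mathcal P(m,R,b)$ is finite if and only if $\int_0^\infty t^{k-1}R(t)\,dt<\infty$.*

*Proof.* The integral is finite exactly when $\mathbb E\xi^k<\infty$. Since $(b-s)t\le L(t)\le bt$, condition (3) is equivalent to $\mathbb E\xi<\infty$. By Theorem 1 we may assume that it holds and consider only $\Lambda^*$.

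Let $Q^a$ be the number found by an arrival. It has a finite $k$th moment exactly when $W^*$ does. Equality in (4) for all $g\in\mathcal C$ identifies its law: take $Q^*$ and, with probability $d/m$, run the peak-rate queue for an independent time $\xi$. Jensen's inequality gives
$$
\mathbb E(Q^a)^k\ge\frac dm\,(b-s)^k\,\mathbb E\xi^k,
$$
which proves necessity.

For sufficiency, let $Y=(Q^*-s+1)^+$, and let $N$ be an independent mixed Poisson variable with random mean $b\xi$. By (2), for $j\ge0$,
$$
\mathbb P(Y>j)=\frac ms\,\mathbb P(Q^a\ge s-1+j)\le\frac ms\,\mathbb P(Y+N+1>j).
$$
Iterating, $Y$ is stochastically smaller than a geometric sum of independent copies of $N+1$. If $\mathbb E\xi^k<\infty$, then $Y$ and hence $Q^a$ have finite $k$th moments. ∎

### 2.5 General service times

With one server, the service distribution need not be exponential, and $V$ is the stationary workload.

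**Theorem 2 (M/G/1 queue with autocovariance information).** *Consider a single server with i.i.d. service times $S$, independent of the arrivals, with $\mathbb ES^2<\infty$. Suppose that $\rho=m\mathbb ES<1$, and that $R(\infty)=0$ or $b\,\mathbb ES<1$. Then $V\le_{\rm icx}V^*$ and $W\le_{\rm icx}W^*$ for every $\Lambda\in\mathcal P(m,R,b)$.*

*Proof.* Suppose first that (3) fails. Then $\mathbb EV^*=\infty$ by Lemma 3(ii). Equality in (6) also gives
$$
m\,\mathbb EW^*\ge\mathbb E[\Lambda_T^*V_T^*]\ge\frac1b\int_0^TR\,dL\longrightarrow\infty,
$$
so both claims are trivial.

Now assume (3). For $f\in\mathcal C$ with $f(0)=0$, put $H(x)=\int_0^xf$ and $\mathcal Ef=\Delta H$. Then $\mathcal Ef\in\mathcal C$, with Lipschitz constant at most $\mathbb ES\operatorname{Lip}(f)$. Write
$$
(\lambda_1I+dK)\mathcal Ef=c(f)+\mathcal Tf,
$$
where $c(f)$ is the value of the left side at zero. Then $\mathcal Tf\in\mathcal C$, $\mathcal Tf(0)=0$ and $\operatorname{Lip}(\mathcal Tf)\le\rho\operatorname{Lip}(f)$. Moreover, $0\le c(f)\le C\operatorname{Lip}(f)$ for a constant $C$.

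For a system started empty, $\mathbb EH(V_T)$ is nondecreasing in $T$, with derivative $\mathbb E[\Lambda_T\mathcal Ef(V_T)]-\mathbb Ef(V_T)$. By (4), for almost every $T$,
$$
\mathbb Ef(V_T)\le\mathbb E[\Lambda_T\mathcal Ef(V_T)]\le c(f)+\mathbb E\mathcal Tf(V_T).
$$
Iterating and then letting $T\to\infty$ gives
$$
\mathbb Ef(V)\le\sum_{j\ge0}c(\mathcal T^jf)<\infty .
$$

In steady state, $\mathbb Ef(V)=\mathbb E[\Lambda_0\mathcal Ef(V)]$. Indeed, if $f$ is continuous with compact support and $f(0)=0$, then $H$ is bounded, so the limit of the derivative above must be zero. Monotone convergence extends the identity to our functions $f$. Together with Lemma 3(ii), it shows that $\mathbb Ef(V^*)$ equals the series. Hence $V\le_{\rm icx}V^*$.

Finally, let $g\in\mathcal C$. Since $Kg\in\mathcal C$, Lemma 3 gives
$$
m\,\mathbb Eg(W)=\mathbb E[\Lambda_0g(V)]\le\lambda_1\mathbb Eg(V^*)+d\,\mathbb EKg(V^*)=m\,\mathbb Eg(W^*). \qquad∎
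$$

## 3 Rational queueing model

We return to $s$ exponential servers and the pricing problem of [23], now with a fluctuating market. Assume $R(\infty)=0$, and allow the mean market size $m$ to exceed $s$.

Customers value service at $\vartheta$, pay a price $\pi$, and have a nondecreasing convex waiting cost $\phi$. They observe neither the queue nor the current rate. If each joins with probability $q$, the arrival rate is $q\Lambda$. The resulting wait $W(q\Lambda)$ is stochastically increasing in $q$, so we take the equilibrium joining probability to be
$$
q_\Lambda(\pi)=\sup\{q\in(0,1]:\ qm<s,\ \ \pi+\mathbb E\phi(W(q\Lambda))\le\vartheta\},
$$
with $\sup\emptyset=0$.

**Proposition 2 (Maximin price).** *For every price and every $\Lambda\in\mathcal P(m,R,b)$, we have $q_\Lambda(\pi)\ge q_{\Lambda^*}(\pi)$. Consequently,*
$$
\sup_{\pi\ge0}\ \min_{\Lambda\in\mathcal P(m,R,b)}\pi m\,q_\Lambda(\pi)=\sup_{\pi\ge0}\pi m\,q_{\Lambda^*}(\pi).
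$$
*The same holds with $V$ in place of $W$.*

*Proof.* The process $q\Lambda$ belongs to $\mathcal P(qm,q^2R,qb)$. Scaling leaves $p$ and $\kappa$ unchanged, so the extremal process of this set is $q\Lambda^*$. By Theorem 1, every $q$ that is feasible for $\Lambda^*$ is feasible for $\Lambda$. ∎

Since $\Lambda^*$ does not depend on $s$ either, the same market is the worst case when the firm also chooses its staffing level.

## 4 Conclusions and further research

Under positive dependence, the two-point worst case of [23] extends from random variables to stochastic processes with a log-convex covariance bound of finite slope. The mean, variance and peak fix the two levels, and the shape of the covariance fixes the durations. The convex derivative of the static problem is replaced by the convexity of the dual function in Proposition 1.

We have not found matching lower bounds. Covariances that oscillate or are smooth at zero can be handled through a log-convex majorant, but the result need not then be tight. It would also be useful to know whether Theorem 1 holds for sums of independent rate processes with different time scales, which our sufficient conditions for (D) do not cover.

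## References

[1] N. Bäuerle and T. Rolski (1998). A monotonicity result for the workload in Markov-modulated queues. *J. Appl. Probab.* 35, 741–747.

[2] J. R. Birge and J. H. Dulá (1991). Bounding separable recourse functions with limited distribution information. *Ann. Oper. Res.* 30, 277–298.

[3] M. Brown (1980). Bounds, inequalities, and monotonicity properties for some specialized renewal processes. *Ann. Probab.* 8, 227–240.

[4] G. Falin and A. Falin (1999). Heavy traffic analysis of M/G/1 type queueing systems with Markov-modulated arrivals. *TOP* 7, 279–291.

[5] I. Grosof, Y. Hong and M. Harchol-Balter (2024). Analysis of Markovian arrivals and service with applications to intermittent overload. arXiv:2405.04102.

[6] B. Hajek and L. He (1998). On variations of queue response for inputs with the same mean and autocorrelation function. *IEEE/ACM Trans. Netw.* 6, 588–598.

[7] H. Heffes (1980). A class of data traffic processes: covariance function characterization and related queuing results. *Bell Syst. Tech. J.* 59, 897–929.

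[8] S. Janson (1988). Some pairwise independent sequences for which the central limit theorem fails. *Stochastics* 23, 439–448.

[9] S. Karlin and Y. Rinott (1980). Classes of orderings of measures and related correlation inequalities I. *J. Multivariate Anal.* 10, 467–498.

[10] J. F. C. Kingman (1972). *Regenerative Phenomena*. Wiley.

[11] G. Last and M. Penrose (2017). *Lectures on the Poisson Process*. Cambridge University Press.

[12] T. M. Liggett (2006). Conditional association and spin systems. *ALEA* 1, 1–19.

[13] R. M. Loynes (1962). The stability of a queue with non-independent inter-arrival and service times. *Proc. Cambridge Philos. Soc.* 58, 497–520.

[14] A. Müller and D. Stoyan (2002). *Comparison Methods for Stochastic Models and Risks*. Wiley.

[15] C. M. Newman (1980). Normal fluctuations and the FKG inequalities. *Comm. Math. Phys.* 74, 119–128.

[16] A. Joffe (1971). On a sequence of almost deterministic pairwise independent random variables. *Proc. Amer. Math. Soc.* 29, 381–382.

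[17] R. S. Randhawa (2016). Optimality gap of asymptotically derived prescriptions in queueing systems. *Queueing Syst.* 83, 131–155.

[18] T. Rolski (1981). Queues with non-stationary input stream: Ross's conjecture. *Adv. Appl. Probab.* 13, 603–618.

[19] T. Rolski (1986). Upper bounds for single server queues with doubly stochastic Poisson arrivals. *Math. Oper. Res.* 11, 442–450.

[20] S. M. Ross (1978). Average delay in queues with non-stationary Poisson arrivals. *J. Appl. Probab.* 15, 602–609.

[21] Y. Shmalo (2026). Finite-state counterexamples to Ross's second queueing conjecture. arXiv:2609.25084.

[22] H. Toyoizumi, J. G. Shanthikumar and R. W. Wolff (1997). Two extremal autocorrelated arrival processes. *Probab. Engrg. Inform. Sci.* 11.

[23] W. J. E. C. van Eekelen, G. A. Hanasusanto, J. J. Hasenbein and J. S. H. van Leeuwaarden (2023). Second-order bounds for the M/M/$s$ queue with random arrival rate. arXiv:2310.09995.

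[24] J. van Leeuwaarden (2026). Worst-case mean wait in GI/GI/1 queues given two moments. arXiv:2612.14595.

## Appendix A. Proof of Lemma 4

Write $h^{(j)}=\Delta^jh_t$, suppressing $t$. By (9), $h^{(1)}\ge0$ and $h^{(2)}\ge0$. Define
$$
c(n)=\begin{cases}3,&n\le s-2,\\1,&n=s-1,\\0,&n\ge s,\end{cases}\qquad D=\partial_t-A+c .
$$
Taking three differences in $\partial_th_t=Ah_t+f$ gives
$$
Dh^{(3)}=h^{(1)}(s)\,\delta_{s-2}+\big(2h^{(2)}(s-1)-h^{(1)}(s)\big)\delta_{s-1}+\delta_{y-2}-\delta_{y-1}. \tag{13}
$$
We remove the two negative terms by adding nonnegative corrections that vanish for $n\le s-3$.

Let $z=\min(1,s/b)$, so that $z\le s/b$ and $s(1/z-1)=b(1-z)$. Put $\zeta(j)=z^j/b$ for $j\ge0$ and $\zeta(j)=0$ for $j<0$, and define
$$
Y(n)=\zeta(n-s+1)\,h^{(1)}(n+1),\qquad Z(n)=\zeta(n-y+1).
$$

*The correction $Y$.* We have $DY(n)=0$ for $n\le s-3$, and $DY(s-2)=-h^{(1)}(s)$. For $n\ge s-1$, (8) and $\Delta f\ge0$ give
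$$
\partial_th^{(1)}(n+1)\ge b\,h^{(2)}(n+1)-s\,h^{(2)}(n).
$$
For $n\ge s$, it follows that
$$
DY(n)\ge\zeta(n-s+1)\,b(1-z)\big(h^{(1)}(n+2)-h^{(1)}(n)\big)\ge0 .
$$
At $n=s-1$, it follows that
$$
DY(s-1)\ge(1-z)h^{(2)}(s)-\tfrac sb\,h^{(2)}(s-1)+\big(1-z+\tfrac sb\big)h^{(1)}(s).
$$
Adding $2h^{(2)}(s-1)-h^{(1)}(s)$ to the last expression gives
$$
(1-z)h^{(2)}(s)+(2-z)h^{(2)}(s-1)+\big(\tfrac sb-z\big)h^{(1)}(s-1)\ge0 .
$$
By (13), therefore, $D(h^{(3)}+Y)\ge\delta_{y-2}-\delta_{y-1}$.

*The correction $Z$.* We have $DZ(n)=0$ for $n<y-2$, and $DZ(y-2)=-1$. Since $\mu_n+c(n)\ge s$ for $n\ge s-2$,
$$
DZ(y-1)=1-z+\frac{\mu_{y-1}+c(y-1)}{b}\ge1 .
$$
For $n\ge y$,
$$
DZ(n)=Z(n)\big(c(n)+b(1-z)-\mu_n(1/z-1)\big)\ge0 .
$$

Thus $w_t=h^{(3)}+Y+Z$ satisfies $Dw_t\ge0$ and $w_0\ge-M$. Variation of constants gives $w_t\ge\exp(t(A-c))w_0\ge-M$. Since $Y(n)=Z(n)=0$ for $n\le s-3$, the lemma follows. ∎

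## Appendix B. Covariance information without positive dependence

**Proposition 3.** *Suppose that $m<s<b$ and $R(\infty)=0$. There is a stationary rate process with values in $\{\lambda_1,b\}$, mean $m$ and autocovariance exactly $R$, for which the $s$-server queue is stable and $\mathbb EW=\mathbb EV=\infty$.*

*Proof.* We adapt a classical construction of pairwise independent sequences [16, 8]. Take a stationary renewal process whose intervals have survival function $R'(t)/R'(0)$. Their mean is $\theta=\sigma^2/|R'(0)|$. Let $N_t$ be the signed number of renewals between $0$ and $t$. Then $\mathbb P(N_t=0)=R(|t|)/\sigma^2$.

Let $U$ and $U'$ be uniform on $[0,1)$, independent of each other and of the renewals. Put $\Lambda_t=b$ if the fractional part of $U-N_tU'$ is less than $p$, and $\Lambda_t=\lambda_1$ otherwise. This process is stationary, because the uniform law is invariant under rotation, and it has mean $m$.

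For distinct integers $i$ and $j$, the fractional parts of $U-iU'$ and $U-jU'$ are independent. Hence $\operatorname{Cov}(\Lambda_0,\Lambda_t)=\sigma^2\mathbb P(N_t=0)=R(t)$. Stability follows from the argument after (1), which did not use (D).

Let $\Theta$ be the length of time for which the rate has been at $b$ without interruption at time $0$. On the event $\{U<p/2\}$, this period contains the last $\lfloor p/(2U')\rfloor$ complete renewal intervals. Therefore
$$
\mathbb E\Theta\ge\frac{p\theta}{2}\,\mathbb E\Big\lfloor\frac p{2U'}\Big\rfloor=\infty .
$$
Since $\mathbb E[Q\mid\Lambda]\ge(b-s)\Theta$, and $\Lambda_0=b$ when $\Theta>0$, both $\mathbb EQ$ and $\mathbb E[\Lambda_0Q]$ are infinite. ∎
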